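# FORWARD PROBES: THE OPTIMAL ORACLE COST OF CERTIFYING LONG GRADIENT-DESCENT TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to absolute constants, the black-box cost of certifying $H$ exact-real gradient-descent updates in dimension $p\ge3$. A verifier requests values, gradients and Hessian–vector products, and pays $b$ for $b$ bits of accuracy. It must certify accurate references whose Green operator has gain at most $2^k$, and may issue a false certificate with probability $\delta\le1/16$. Let $\gamma\le1$ bound learning rate times curvature. Suppose that $k$ dominates the logarithms of the problem size, Hessian Lipschitz constant and inverse tolerance, and that $\gamma H$ exceeds a fixed multiple of $k$. The optimal cost is then
$$\Theta\Big(H\min\big\{\gamma H,\ pk,\ k+\sqrt{k\log(1/\delta)}\big\}\Big).$$
Direct continuation and dense Hessians attain the first two terms, so the cheaper of them is optimal among deterministic verifiers. A new one-pass verifier attains the third, using finitely many fair random bits and no adjoint products. A second lower bound applies to deterministic verification of each individual long trajectory with separated iterates, small average curvature and slack in the supplied bounds. The lower bounds do not cover methods that inspect the network's internal structure.

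## 1 INTRODUCTION

A trajectory can be well conditioned and still be expensive to certify. An unseen error early in training is harmless unless later updates amplify it. A verifier must therefore either make the possible error very small or establish that the amplification is absent.

GreenCert (Anonymous, 2026) takes the second route. It bounds the gain of a finite-window Green operator with a few Hessian–vector products (HVPs) per update. In its small-network long-window studies, it completes certificates that direct interval continuation and a dense QR method do not complete within budget. Its guarantee assumes ideal Gaussian probes. The paper leaves open a deterministic replacement at comparable cost, and limits its comparison to the solvers it implements.

We settle these questions for gradient descent in an oracle model that charges for precision. For long windows, no deterministic verifier improves by more than a constant factor on the cheaper of direct continuation and a dense-Hessian test. Take $p=H$, constant $\gamma$, a polynomial gain bound and $\delta=1/H$. Randomized verification then costs $\Theta(H\log H)$, while deterministic verification costs $\Theta(H^2)$.

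The randomized test, however, can be improved. GreenCert's complete-product test needs order $\log(1/\delta)$ bits at every update. We reduce this dependence to its square root, remove the Gaussian premise, and prove that the resulting cost is optimal. A large amplification must accumulate over many disjoint time intervals, and a low-precision probe has a new chance to detect it in each one.

Section 2 specifies the model. Section 3 gives the verifier, Section 4 the hard instance, and Section 5 the two theorems. The appendices contain complete proofs.

## 2 VERIFICATION PROBLEM

Norms are Euclidean or induced, and $\log$ has base two. We absorb the learning rate into the objective. For $0<\gamma\le1$, let $\mathcal F(\gamma,M)$ contain the functions $f:\mathbb R^p\to\mathbb R$ with $\|\nabla^2f\|\le\gamma$ and $M$-Lipschitz Hessian. An *instance* consists of such an $f$ and a dyadic reference $c_0,\dots,c_H$, with $H\ge2$. Its trajectory is $x_0=c_0$, $x_{j+1}=G(x_j)=x_j-\nabla f(x_j)$. The claim to be certified is
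$$\max_{j\le H}\|x_j-c_j\|\le\rho.\tag{1}$$

For matrices $J_j$, put $\Phi(t,s)=J_{t-1}\cdots J_s$, with $\Phi(s,s)=I$. Their *amplification* is
$$A(J)=\max_{1\le s\le t\le H}\|\Phi(t,s)\|.$$
For a path $y$, write $A(y)$ when $J_j=DG(y_j)$. The Green operator $K_H$ is block lower triangular with blocks $\Phi(t,s)$, so $A\le\|K_H\|\le HA$. An instance is *admissible* if $\max_j\|x_j-c_j\|\le\rho/2$ and $\|K_H\|\le2^k$ along $x$.

A *query* is a triple $(x,v,b)$, where $x,v$ are dyadic vectors, $\|v\|\le1$, and $b$ is a positive integer. An *oracle* for $f$ is any fixed map that answers each query with dyadic approximations of
$$f(x),\qquad\nabla f(x),\qquad\nabla^2f(x)v,$$
each within $2^{-b}$. The query costs $b$. Queries may be adaptive and need not lie on the reference. All other computation is free.

A verifier receives the parameters and the reference, and either issues a certificate or abstains. We impose two requirements, each for every oracle.

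- **$\delta$-soundness.** Whenever (1) fails, it issues with probability at most $\delta$.
- **Completeness.** On each admissible instance, it issues with probability at least $1/2$.

Let $\mathcal C_\delta$ be the infimum of worst-case expected cost over such verifiers. Except in Theorem 2, we assume that $k$ is an integer and
$$p\ge3,\qquad k\ge16\log(Hp),\qquad1\le M\le2^k,\qquad2^{-k}\le\rho\le1.\tag{2}$$

## 3 FORWARD PROBES

**A one-dimensional example.** In each round, a scalar probe receives a random integer from $N$ consecutive values, suffers a rounding error of at most one, and is multiplied by $\Lambda$. We reject if its magnitude then exceeds $\Lambda$. To survive, it must lie in $[-1,1]$ before the multiplication. Whatever the rounding does, at most five values of the new integer permit this. Survival through $n$ rounds therefore has probability at most $(5/N)^n$. The confidence improves with $n$ although the precision stays fixed.

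### 3.1 ROLLOUT AND CLOSURE

The *rollout at precision $b$* is $y_0=c_0$, $y_{j+1}=y_j-g_j$, where $g_j$ is the gradient returned for $(y_j,0,b)$. Its *distance test* is $\max_j\|y_j-c_j\|\le3\rho/4$. The following is a standard a posteriori closure argument, in the form needed here.

**Lemma 1 (Rollout closure).** *(a) On an admissible instance with $b\ge6k$, the distance test passes and $A(y)\le2^{k+1}$. (b) On any instance, if the distance test passes, $A(y)\le2^a$ and $b\ge2a+2k$, then (1) holds.*

### 3.2 PROBES WITH ROUNDING ERRORS

The example extends to arbitrary time-varying matrices.

**Proposition 1 (Probe escape).** *Fix $p\times p$ matrices with $\|J_j\|\le4$, numbers $R\ge1$ and $\Lambda\ge16R$, and an integer $n\ge1$. Let $\xi_1,\dots,\xi_H$ be independent and uniform on $\{1,\dots,N\}^p$. Suppose*
$$w_0=0,\qquad w_j=J_{j-1}w_{j-1}+\xi_j+r_j,\tag{3}$$
*where $r_j$ is any function of $\xi_1,\dots,\xi_j$ with $\|r_j\|\le1/H$. If $A(J)\ge\Lambda^n$, then*
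$$\Pr\Big(\max_j\|w_j\|\le R\Big)\le(5\sqrt p/N)^n.$$

The errors $r_j$ may actively try to stabilize the probe. Their permitted size does not depend on $n$.

### 3.3 THE VERIFIER

For $0<\delta\le1/16$, set $n=\lceil\sqrt{\log(1/\delta)/k}\,\rceil$, $N=2^{2k}$ and $R=2^{4k}$.

1. Compute the rollout at precision $12kn$. Abstain if the distance test fails.
2. Run $n$ independent copies of (3) with $J_j=DG(y_j)$. Obtain each product from the query $(y_j,w_j/R,5k)$.
3. Abstain as soon as a probe has norm above $R$. Otherwise issue.

**Proposition 2 (Randomized upper bound).** *Under (2), this verifier is $\delta$-sound, always issues on admissible instances, and costs at most $17H\big(k+\sqrt{k\log(1/\delta)}\big)$.*

### 3.4 COMPUTATIONAL STRUCTURE

The rollout and probes can advance together in one forward pass, retaining $O(n)$ vectors. The precise rollout tolerates amplification $2^{5kn}$. Each probe misses a larger amplification with probability at most $2^{-kn}$. Thus rollout precision and probe count add in the cost, but multiply in the failure exponent.

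## 4 LOWER-BOUND SETUP

We modify objectives locally. Fix a smooth function $\zeta$ equal to one on $(-\infty,1]$ and zero on $[4,\infty)$, and put $\chi(u)=\zeta(\|u\|^2)$. For a symmetric matrix $S$ and a vector $z$, define
$$Q_S(u)=-\tfrac12\chi(u)\,u^\top Su,\qquad L_z(u)=-\chi(u)\langle z,u\rangle.$$
On the unit ball around $c$, adding $Q_S(x-c)$ to $f$ adds $S(x-c)$ to $G$. Adding $L_z(x-c)$ adds $z$.

**Lemma 2 (Local modifications).** *For an absolute constant $B\ge1$, the derivatives of orders zero through three of $Q_S$ and $L_z$ have norms at most $B\|S\|$ and $B\|z\|$, respectively. Moreover, for $\|v\|\le1$,*
$$\max\{|Q_S(u)|,\ \|\nabla Q_S(u)\|,\ \|\nabla^2Q_S(u)v\|\}\le B(\|Su\|+\|Sv\|).\tag{4}$$

The hard instance has two subspaces that take turns expanding and contracting. Put
$$h=k/16,\qquad\ell=\lceil8Bh/\gamma\rceil,\qquad d=\lfloor(p-1)/2\rfloor\ge p/4.$$
Let $\omega$ be the first coordinate vector. Choose mutually orthogonal $d$-dimensional subspaces $V_+,V_-$ of $\omega^\perp$. Let $\varphi$ have period $8\ell$ and interpolate linearly between
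$$\varphi(0)=0,\quad\varphi(2\ell)=4h,\quad\varphi(6\ell)=-4h,\quad\varphi(8\ell)=0.$$
Let $D_j$ act as $2^{\pm\varphi(j)}$ on $V_\pm$ and as the identity on the remaining directions. Define
$$c_j=5j\omega,\qquad J_j=D_{j+1}D_j^{-1},\qquad f_0(x)=-5\langle\omega,x\rangle+\sum_{j=0}^{H-1}Q_{J_j-I}(x-c_j).\tag{5}$$

The summands have disjoint supports. The slope of $\varphi$ has magnitude at most $\gamma/(4B)$, and $|2^{\pm s}-1|\le s$ for $0\le s\le1$. Hence $\|J_j-I\|\le\gamma/(4B)$ and $f_0\in\mathcal F(\gamma/4,\gamma/4)$. For $\|u\|\le1$,
$$G(c_j+u)=c_{j+1}+J_ju.$$
The reference is therefore exact. Since $\Phi(t,s)=D_tD_s^{-1}$, the gain is at most $H2^{8h}\le2^k$, and the instance is admissible.

Expansion and contraction cancel over each period. A weak coupling can defeat this cancellation by moving an error out of the subspace that has just expanded and into the one that will expand next. Appendix B shows that an inexpensive verifier must sometimes overlook a whole chain of such couplings.

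## 5 RESULTS

### 5.1 OPTIMAL WHOLE-WINDOW COST

**Theorem 1 (Optimal cost).** *There is an absolute constant $C_0$ such that, under (2), for $\gamma H\ge C_0k$ and $0\le\delta\le1/16$,*
$$\mathcal C_\delta=\Theta\Big(H\min\big\{\gamma H,\ pk,\ k+\sqrt{k\log(1/\delta)}\big\}\Big).$$
*The implied constants are absolute. At $\delta=0$ the third term is infinite, and a deterministic verifier attains the bound. The lower bound holds on the single instance (5), with a fixed oracle, even for a $\delta$-sound verifier required to be complete only on that instance.*

The last assertion means that a better reference, or untrusted advice about the Hessians, cannot reduce the order of the cost.

Table 1: The three methods attaining Theorem 1.

| Method | Queries per update | Bits per query | Failure probability |
|---|---|---|---|
| Direct continuation | $1$ | $O(\gamma H)$ | $0$ |
| Dense Hessians | $p+1$ | $6k$ | $0$ |
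| Forward probes | $1$ gradient, $n$ HVPs | $12kn$ and $5k$ | $\le2^{-kn^2}$ |

For comparison, GreenCert's Proposition 2 requires the first product's residual to be below a Gaussian projection threshold of order $\delta$. In our accounting this takes order $H\log(1/\delta)$ bits. With $p=H$, constant $\gamma$, $k=\Theta(\log H)$ and $\delta=2^{-H}$, that is order $H^2$. The optimum is $\Theta(H^{3/2}\sqrt{\log H})$. When $\delta\ge2^{-k}$, one forward probe already attains the optimum $\Theta(Hk)$.

### 5.2 INDIVIDUAL TRAJECTORIES

The deterministic obstruction is not confined to the designed objective (5).

**Theorem 2 (Individual lower bound).** *There is an absolute constant $C_1$ with the following property. Let $f\in\mathcal F(\gamma/2,M/2)$, $\gamma H\ge C_1\log H$ and $\max\{2\rho,\gamma/M\}\le r\le1$. Suppose that:*

1. *the iterates $x_j$ are pairwise at least $5r$ apart;*
2. *within distance $2\rho$ of each iterate, the positive eigenvalues of $\nabla^2f$ sum to at most $\gamma p/C_1$;*
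3. *the oracle's errors are at most $2^{-b-1}$.*

*Any deterministic verifier that is $0$-sound on $\mathcal F(\gamma,M)$ and issues on this instance spends at least $H\min\{\gamma H,p\}/C_1$.*

The objective may be a neural-network loss, provided it satisfies these hypotheses. It may even be linear, in which case every Jacobian is the identity. For admissible instances in the regime of Theorem 1, the bound is tight within a factor $O(k)$. It is tight within a constant when also $p\ge\gamma H$.

## 6 RELATED WORK AND SCOPE

GreenCert (Anonymous, 2026) is the closest work. We take from it the fixed-anchor problem, the option to abstain, and the use of a randomized gain test followed by nonlinear closure. Its comparators motivate the two deterministic terms in Theorem 1.

The wrapping effect and its QR remedy are analyzed by Lohner (2001), Nedialkov & Jackson (2001) and Revol (2022). Zhang & Yap (2026) bound the complexity of validated initial-value algorithms. These works concern particular methods. Spandl (2010) relates the optimal precision for one-dimensional maps to the Lyapunov exponent. In high dimension, our results show that deterministic certification can be expensive without exponential growth. Liu et al. (2026) prove reachability lower bounds for independent endpoint samples, whereas our verifiers choose both queries and precisions adaptively.

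Randomized upper bounds on operator norms are developed by Dixon (1983), Halko et al. (2011) and Naumov et al. (2025). In exact arithmetic, their failure exponents already multiply the probe count by the logarithm of the permitted overestimate. Proposition 1 uses causality to retain that product with probes of fixed precision. Detecting instability by thresholding a noise-driven linear system also appears in Sun & Jadbabaie (2024).

Charging for oracle precision follows the theory of noisy information (Plaskota, 1996). Hiding a modification from a transcript is the resisting-oracle method of Nemirovski & Yudin (1983). The volume comparison in Appendix C adapts an argument familiar from data-rate theorems in control (Nair & Evans, 2004).

Our lower bounds concern black-box access and plain gradient descent. They do not exclude faster methods that use a network's formula or stronger structural information. The upper bounds take $\gamma$ and $M$ as supplied and count oracle work only. Constants are not optimized, and the theorems make no prediction about GreenCert's reported running times.

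## 7 CONCLUSION

In the long-window regime of Theorem 1, one of three simple methods is optimal at every failure level $\delta\le1/16$. Deterministic black-box verification must pay for either growing precision or full Hessians, whichever is cheaper. Randomized verification can avoid both, and the price of additional confidence grows only as $\sqrt{\log(1/\delta)}$.

## A UPPER BOUNDS

Condition (2) gives $Hp\le2^{k/16}$ and $k>40$. We use both without further comment.

### A.1 ROLLOUT CLOSURE

We first record two estimates.

**Path comparison.** Suppose $y_0=y'_0$, and the defects $y_{j+1}-G(y_j)$ and $y'_{j+1}-G(y'_j)$ differ by at most $\varepsilon$. Then
$$A(y)\le A,\quad2MH^2A^2\varepsilon\le1\quad\Longrightarrow\quad\max_j\|y'_j-y_j\|\le2HA\varepsilon.\tag{6}$$
Indeed, $e_j=y'_j-y_j$ satisfies $e_{j+1}=DG(y_j)e_j+q_j$, with $\|q_j\|\le\varepsilon+M\|e_j\|^2/2$. If the conclusion holds before time $t$, then $\|q_j\|\le2\varepsilon$ for $j<t$. The identity $e_t=\sum_{s=1}^t\Phi(t,s)q_{s-1}$ completes the induction.

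**Matrix comparison.** We also have
$$A(J)\le A,\quad\max_j\|J'_j-J_j\|\le\frac1{2HA}\quad\Longrightarrow\quad A(J')\le2A.\tag{7}$$
This follows from
$$\Phi'(t,s)=\Phi(t,s)+\sum_{j=s}^{t-1}\Phi(t,j+1)(J'_j-J_j)\Phi'(j,s),$$
which gives $A(J')\le A+A(J')/2$.

*Proof of Lemma 1.* For (a), apply (6) about the true trajectory, with $A=2^k$ and $\varepsilon=2^{-6k}$. It gives $\|y_j-x_j\|\le2^{-4k}\le\rho/4$, so the distance test passes. The Jacobians along the two paths differ by at most $2^{-3k}$. Hence (7) gives $A(y)\le2^{k+1}$.

For (b), apply (6) about the rollout, with $A=2^a\ge1$ and $\varepsilon=2^{-2a-2k}$. Its hypothesis holds because $2MH^2\le2^{2k}$. Thus $\|x_j-y_j\|\le2H2^{-2k}\le\rho/4$, and the distance test implies (1). □

### A.2 PROBE ESCAPE

*Proof of Proposition 1.* Choose $s\le t$ and a unit vector $u$ with $\|\Phi(t,s)^\top u\|\ge\Lambda^n$. For $s\le j\le t$, put $u_j=\Phi(t,j)^\top u$ and $a_j=\|u_j\|$. Then $a_t=1$, $u_j=J_j^\top u_{j+1}$ and $a_j\le4a_{j+1}$.

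For $0\le i\le n$, let $t_i$ be the last index in $[s,t]$ with $a_{t_i}\ge\Lambda^i$. These indices are deterministic and satisfy
$$\Lambda^i\le a_{t_i}<4\Lambda^i,\qquad t_n<\dots<t_1<t_0=t.$$
Fix $i\ge1$. Put $\tau=t_{i-1}-1$ and $I_i=\{t_i,\dots,\tau\}$. Every $j\in I_i$ has $a_j\le a_{t_i}$, and
$$a_\tau\le4a_{t_{i-1}}<16\Lambda^{i-1}\le a_{t_i}/R.$$
Pairing (3) with $u_j$ and summing over $I_i$ gives
$$\langle u_\tau,w_\tau\rangle=X_i+\sum_{j\in I_i}\langle u_j,r_j\rangle,\qquad X_i=\langle u_{t_i},J_{t_i-1}w_{t_i-1}\rangle+\sum_{j\in I_i}\langle u_j,\xi_j\rangle.$$
The rounding sum has magnitude at most $a_{t_i}$. If $\|w_\tau\|\le R$, so does the left side. Survival therefore implies every event $\mathcal E_i=\{|X_i|\le2a_{t_i}\}$.

The variable $X_i$ contains no rounding error from $I_i$. Condition on all $\xi_j$ with $j<t_i$. This determines $w_{t_i-1}$ and the events $\mathcal E_{i+1},\dots,\mathcal E_n$. Some coordinate of $u_{t_i}$ has magnitude at least $a_{t_i}/\sqrt p$. Condition further on all noise in $I_i$ except that coordinate of $\xi_{t_i}$.

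The event $\mathcal E_i$ now confines one uniform integer to an interval of length at most $4\sqrt p$. Its conditional probability is at most $(4\sqrt p+1)/N\le5\sqrt p/N$. Multiplying these bounds for $i=n,\dots,1$ proves the claim. □

### A.3 THE THREE VERIFIERS

*Proof of Proposition 2.* After rescaling, each product has error at most $R2^{-5k}=2^{-k}\le1/H$. For the analysis, run every probe to time $H$, setting its later errors to zero once it exceeds $R$. The oracle is a fixed map, so the rollout is deterministic and the probes are independent.

On an admissible instance, Lemma 1(a) shows that the distance test passes and
$$\|w_j\|\le H2^{k+1}(N\sqrt p+1)\le R.$$
The verifier therefore issues.

For soundness, take $\Lambda=2^{5k}\ge16R$. If $A(y)\le\Lambda^n$, Lemma 1(b) excludes a false certificate because $12kn\ge10kn+2k$. Otherwise Proposition 1 bounds the probability that all probes survive by
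$$(5\sqrt p/N)^{n^2}\le2^{-kn^2}\le\delta.$$
The cost is at most $12Hkn+5Hkn$, and $kn\le k+\sqrt{k\log(1/\delta)}$. □

**Direct continuation.** Use $b=\lceil2\gamma H\rceil+2k$ and issue if the distance test passes. Since $G$ is $(1+\gamma)$-Lipschitz,
$$\|x_j-y_j\|\le He^{\gamma H}2^{-b}\le\rho/4.$$
This proves soundness and completeness. The cost is $O(\gamma H^2)$ when $\gamma H\ge k$.

**Dense Hessians.** Use precision $6k$ for the rollout and for $p$ coordinate HVPs at each update. The resulting matrices satisfy $\|\widetilde J_j-DG(y_j)\|\le\sqrt p\,2^{-6k}\le2^{-5k}$. Issue if the distance test passes and $A(\widetilde J)\le2^{k+2}$.

Completeness follows from Lemma 1(a) and (7). On issuance, (7) gives $A(y)\le2^{k+3}$, and Lemma 1(b) gives (1). The cost is $6H(p+1)k$. This completes the upper bound in Theorem 1.

## B WORST-CASE LOWER BOUND

### B.1 LOCAL MODIFICATIONS

*Proof of Lemma 2.* The derivatives of $\chi$ through order three are supported on $\|u\|\le2$ and have dimension-independent bounds. The product rule gives the first assertion. With $q=u^\top Su/2$, we have
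$$-\nabla Q_S=q\nabla\chi+\chi Su,$$
$$-\nabla^2Q_S\,v=q\nabla^2\chi\,v+\langle Su,v\rangle\nabla\chi+\langle\nabla\chi,v\rangle Su+\chi Sv.$$
On the support, $|q|\le\|Su\|$. This proves (4). □

Let $P=\lfloor H/(8\ell)\rfloor$ be the number of complete periods, and put $T=8\ell P$. We have $h>2$, $\ell\le9Bh/\gamma$ and $2^{-h}\le1/H\le\gamma/C_0$. For a sufficiently large absolute $C_0$, it follows that
$$B2^{-h}\le\frac\gamma8,\qquad P\ge\max\Big\{4,\frac{\gamma H}{144Bh}\Big\},\qquad T\ge\frac H2.\tag{8}$$
Call a time $j<T$ *high* if $j\bmod8\ell\in[\ell,3\ell)$, and *low* if $j\bmod8\ell\in[5\ell,7\ell)$. Both $\varphi(j)$ and $\varphi(j+1)$ are at least $2h$ at high times, and at most $-2h$ at low times. Each period has $2\ell$ times of each kind.

### B.2 A CHAIN THAT FALSIFIES THE CLAIM

Fix $m>0$. In this appendix, put
$$n=\lfloor m/h\rfloor,\qquad\varepsilon=2^{-2h},\qquad\sigma=2^{-m-h}.$$
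A *schedule* is a sequence $t_0<\dots<t_{2n}<T$, low at even indices and high at odd indices. A *chain* is a schedule together with unit vectors $z_0,\dots,z_{2n}$, lying in $V_+$ at even indices and in $V_-$ at odd indices. For signs $\theta\in\{\pm1\}^{2n}$, define
$$S_i=\varepsilon(z_iz_{i-1}^\top+z_{i-1}z_i^\top),$$
$$f_\theta(x)=f_0(x)+L_{\sigma z_0}(x-c_{t_0})+\sum_{i=1}^{2n}Q_{\theta_iS_i}(x-c_{t_i}).$$
Since $z_i\perp z_{i-1}$, we have $\|S_i\|=\varepsilon$. Lemma 2, disjointness of the added supports and (8) give $f_\theta\in\mathcal F(\gamma,M)$.

**Lemma 3 (Amplifying chain).** *For every chain, some choice of signs makes (1) false for $f_\theta$.*

*Proof.* If (1) holds, the errors $e_j=x_j-c_j$ stay in the unit ball. They then satisfy $e_{t_0+1}=\sigma z_0$ and an exactly linear recurrence afterwards. Its matrix is $J_{t_i}+\theta_iS_i$ at time $t_i$, and $J_j$ at other times.

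Let $E(\theta)$ be the value of this linear recurrence at time $T$, defined for every $\theta$. It is affine in each sign. The coefficient of $\theta_1\cdots\theta_{2n}$ is obtained by using $S_i$ alone at each time $t_i$, $i\ge1$.

In the coordinates $D_j^{-1}e_j$, unmodified transitions are identities. The initial vector becomes $\sigma2^{-\varphi(t_0+1)}z_0$, of norm at least $\sigma2^{2h}$. At each coupling,
$$D_{t_i+1}^{-1}S_iD_{t_i}z_{i-1}=\varepsilon\,2^{|\varphi(t_i)|+|\varphi(t_i+1)|}z_i,$$
and the scalar factor is at least $2^{2h}$. Since $D_T=I$, the coefficient has norm at least
$$\sigma2^{2h(2n+1)}=2^{(4n+1)h-m}>1.$$
This coefficient is the average of $\theta_1\cdots\theta_{2n}E(\theta)$ over all signs. Hence $\|E(\theta)\|>1\ge\rho$ for some $\theta$, and (1) cannot hold for that choice. □

Assign to each chain the lexicographically first signs with $\|E(\theta)\|>1$.

### B.3 HIDING THE CHAIN

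Fix an oracle $O_0$ for $f_0$ with errors at most $2^{-b-1}$. For a finite transcript, the *load* of time $j$ is the total cost of its queries within distance two of $c_j$. A time is *cheap* if its load is at most $m$.

A chain is *hidden* if it changes each of the three exact answers to every query by at most $2^{-b-1}$. All recorded answers are then valid for the modified objective.

We use the inequality of Šidák (1967): centered jointly Gaussian variables $Y_i$ and thresholds $\lambda_i>0$ satisfy
$$\Pr(|Y_i|\le\lambda_i\text{ for all }i)\ge\prod_i\Pr(|Y_i|\le\lambda_i).$$

**Lemma 4 (Hidden chain).** *Fix a transcript and a schedule of cheap times. If $m<h$, every chain on that schedule is hidden. If $h\le m<dh/4$, independent uniform unit vectors $z_i$ give a hidden chain with probability at least $2^{-9m(2n+1)}$.*

*Proof.* A query near $c_{t_0}$ has $b\le m$. By (8), its answers change by at most $B\sigma\le2^{-b-1}$. This proves the first assertion, where $n=0$.

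Now consider a query $(x,v,b)$ near $c_{t_i}$, with $i\ge1$. If $b\le h$, its answers change by at most $B\varepsilon\le2^{-b-1}$. If $b>h$, put $u=x-c_{t_i}$ and require
$$|\langle z,u\rangle|\le2^{-b},\qquad|\langle z,v\rangle|\le2^{-b}\qquad\text{for }z\in\{z_{i-1},z_i\}.\tag{9}$$
By (4) and (8), the change is then at most $4B\varepsilon2^{-b}\le2^{-b-1}$, for either sign.

Each $z_i$ is constrained by at most two cheap times. The relevant queries have total cost at most $2m$ and number at most $2m/h$. They impose at most $4m/h<d$ constraints, involving vectors of norm at most two.

Write $z_i=Z/\|Z\|$, where $Z$ is standard Gaussian in the appropriate subspace. The vector $Z$ satisfies one constraint with probability at least
$$\Pr(|\mathcal N(0,1)|\le2^{-b-1})\ge2^{-b-2}\ge2^{-2b},$$
since $b>h>2$. By Šidák's inequality, it satisfies all of them with probability at least $2^{-8m}$.

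The subspace contains a unit vector orthogonal to every constraint vector. The coordinate of $Z$ in that direction is independent of the constraints, and has magnitude at least one with probability above $1/4$. In that case $\|Z\|\ge1$, so normalization preserves (9). Each $z_i$ therefore succeeds with probability at least $2^{-8m-2}\ge2^{-9m}$. Independence completes the proof. □

### B.4 PROOF OF THE LOWER BOUND IN THEOREM 1

Choose
$$m=\max\Big\{\frac h2,\ \min\Big\{\frac{Ph}4,\ \frac{dh}8,\ \frac{\sqrt{h\log(1/\delta)}}6\Big\}\Big\}.$$
By (8), $m$ is at least an absolute constant times the minimum in Theorem 1. Also $n\le P/4$.

Suppose a $\delta$-sound verifier issues on $(f_0,O_0)$ with probability at least $1/2$, at expected cost at most $Hm/64$. By Markov's inequality, with probability at least $1/4$ it issues at cost at most $Hm/16\le P\ell m$. Call such a transcript *short*.

A short transcript has at most $P\ell$ times that are not cheap. Thus at least half of the $2P\ell$ low times are cheap. Moreover, at most $P/2$ periods lack a cheap high time or lack a cheap low time. At least $P/2\ge n+1$ periods have both. A low time from the first of these, followed by a high and a low time from each of the next $n$, forms a cheap schedule.

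Independently of the verifier, draw a uniform schedule and independent uniform unit vectors. Let $\pi$ be the probability that the transcript is short and the chain is hidden.

- If $m<h$, a schedule is a single low time. Lemma 4 gives $\pi\ge1/8>\delta$.
- If $m\ge h$, then $m\le dh/8$ and $36m^2\le h\log(1/\delta)$. There are at most $H^{2n+1}\le2^{m(2n+1)}$ schedules, and $2n+1\le3m/h$. Lemma 4 gives
$$\pi\ge\tfrac14\,2^{-10m(2n+1)}\ge2^{-32m^2/h}>\delta.$$

By averaging, some fixed chain is hidden from a short transcript with probability greater than $\delta$. Let $f$ be its objective. Give $f$ the oracle that copies $O_0$ whenever that answer is valid, and otherwise returns any fixed valid answer.

With the same random choices, the verifier reproduces every transcript from which the chain is hidden. It therefore issues on $f$ with probability greater than $\delta$. By Lemma 3, this contradicts soundness. □

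## C INDIVIDUAL TRAJECTORIES

*Proof of Theorem 2.* Take $C_1=1024B$, and put
$$a=\frac\gamma{2B},\qquad m=\min\Big\{\frac p4,\frac{aH}{64}\Big\}.$$
Since $Hm/8\ge H\min\{p,\gamma H\}/C_1$, it suffices to exclude an issuing transcript of cost at most $Hm/8$.

Define loads using the disjoint balls of radius $2r$ around $x_0,\dots,x_{H-1}$. At least $7H/8$ times are cheap, meaning that their load is at most $m$. Let $t_0$ be the first. At least $H/2$ cheap times follow it, because $H\ge C_1\log H\ge C_1$.

**Hidden modifications.** At a cheap time $j>t_0$ there are at most $m$ queries. Let $\Pi_j$ project orthogonally onto the complement of all their vectors $x-x_j$ and $v$. Its rank is at least $p-2m\ge p/2$. At other times put $\Pi_j=0$. For $\|z\|\le a2^{-m}$, define
$$f_z(x)=f(x)+r^2L_z\Big(\frac{x-x_{t_0}}r\Big)+\sum_{t_0<j<H}r^2Q_{a\Pi_j}\Big(\frac{x-x_j}r\Big).$$
The modifications have second derivatives bounded by $Ba=\gamma/2$ and third derivatives bounded by $Ba/r\le M/2$. Hence $f_z\in\mathcal F(\gamma,M)$.

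By (4), the quadratic modifications change no exact answer in the transcript. The linear modification changes an answer by at most $Ba2^{-m}\le2^{-b-1}$. Thus the transcript extends to a valid oracle for every $f_z$. By soundness, the trajectories of $f$ and of every $f_z$ stay within $\rho$ of the reference. They therefore stay within $2\rho\le r$ of each other.

**Volume growth.** The trajectory $x^z$ of $f_z$ agrees with $x$ through time $t_0$. It then satisfies $x^z_{t_0+1}=x_{t_0+1}+rz$ and follows the maps
$$G_j(x)=x-\nabla f(x)+a\Pi_j(x-x_j).$$
Each $G_j$ is injective, since its Jacobian is everywhere symmetric and at least $I/2$.

Along these trajectories, $J=I-\nabla^2f$ satisfies $I/2\preceq J\preceq2I$. The inequality $1-\lambda\ge e^{-2\lambda}$ on $[0,1/2]$ and the second hypothesis give
$$\det J\ge e^{-2\gamma p/C_1}\ge e^{-ap/32}.$$
At a cheap time,
$$\det(J+a\Pi_j)=\det J\,\det(I+a\Pi_jJ^{-1}\Pi_j)\ge(1+a/2)^{p/2}\det J\ge e^{ap/8}\det J.$$
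The map from $x^z_{t_0+1}$ to $x^z_H$ therefore has Jacobian determinant at least $e^{apH/16-apH/32}=e^{apH/32}$.

This map sends a ball of radius $ra2^{-m}$ injectively into a ball of radius $r$. Comparing volumes gives $a2^{-m}e^{aH/32}\le1$. Since $m\le aH/64$, it follows that $ae^{aH/64}\le1$.

On the other hand, $aH\ge512\log H$. Thus $a\ge1/H$ and $e^{aH/64}\ge H^2$, so $ae^{aH/64}\ge H>1$. This is a contradiction. □
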